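\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}

\newcommand{\nx}{{\bigcirc}}
\newcommand{\U}{\mathbin{\mathcal U}}
\newcommand{\R}{\mathbin{\mathcal R}}
\newcommand{\lang}{\mathcal L}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathbb N}
\newcommand{\peq}{\preccurlyeq}
\newcommand{\seq}{\succcurlyeq}
\newcommand{\ITL}{\mathsf{ITL}}
\newcommand{\itle}{\ITL^{\mathsf e}}
\newcommand{\itlp}{\ITL^{\mathsf p}}
\newcommand{\Fk}{\mathsf{Fk}}
\newcommand{\Rh}{\mathsf{Rh}}
\newcommand{\lit}{\mathrm{lit}}
\newcommand{\ends}{\mathrm{end}}
\newcommand{\once}{\mathrm{once}}
\newcommand{\step}{\mathrm{step}}
\newcommand{\tp}{\mathrm{tp}}

\title{Undecidability of interpolant existence and relative definability in intuitionistic temporal logics}
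\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The intuitionistic temporal logic $\itle$ is decidable. We show that, nevertheless, no algorithm decides whether a valid implication has a Craig interpolant. The same holds for the expanding and persistent temporal logics over every intermediate logic that does not contain G\"odel--Dummett logic, including a five-valued one. Next, for each of the fragments given by $\nx$ together with $\Diamond$, with $\Box$, with both, with $\U$, or with $\R$, no algorithm decides whether a formula is definable in the fragment over the expanding models of a given axiom. Finally, we consider extensions by new connectives that are closed under substitution, modus ponens and necessitation. The expanding or persistent temporal logic over an intermediate logic $\Lambda$ has a decidable conservative extension with Craig interpolation if and only if $\Lambda$ is tabular. In particular $\itle$, unlike classical $\sf LTL$, has none.
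\end{abstract}

\section{Introduction}

Intuitionistic versions of linear temporal logic ($\sf LTL$) are interpreted on structures with a partial order, used for implication, and a successor function, used for the tenses. If the function is only required to be monotone, one obtains the logic $\itle$ of Boudou, Di\'eguez and Fern\'andez-Duque \cite{BDF}. This logic is decidable, also in the presence of $\U$ (`until') and $\R$ (`release') \cite{TOCL}. Balbiani, Boudou, Di\'eguez and Fern\'andez-Duque \cite{BBDF} used bounded bisimulations to show that in it $\Box$ (`henceforth') is not definable from $\U$, nor $\Diamond$ (`eventually') from $\Box$. They also found that the answer depends on the class of models, since $\Diamond$ does become definable from $\Box$ on here-and-there models.

Each of these results needed its own family of models or its own formula. One would like a general method instead: an algorithm which tells whether, under a given axiom, a formula can be written with prescribed tenses or with prescribed variables. The version for variables is essentially the problem of whether a Craig interpolant exists. Failing that, one would like to enlarge the language until interpolants always exist, without losing decidability. The following is known about such problems.

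\begin{itemize}\itemsep0pt
\item Intuitionistic propositional logic has interpolation, even uniformly \cite{Pitts}, whereas classical $\sf LTL$ does not have Craig interpolation \cite{Maks}.
\item Interpolant existence for $\sf LTL$ is decidable, by reduction to first-order separation of regular languages \cite{PZ}; see \cite{KWZ}.
\item Gheerbrant and ten Cate \cite{GtC} showed that the least extension of $\sf LTL$ with interpolation is the linear-time $\mu$-calculus, which is decidable.
\item Interpolant existence is decidable for many other logics without interpolation \cite{KWZ}, although not for two-variable first-order logic with two equivalence relations \cite{WZ}.
\item For certain hybrid logics and first-order fragments, every semantic extension with interpolation is undecidable \cite{tC,tCC}.
\end{itemize}

In this paper we show that neither classical remedy is available intuitionistically. Interpolant existence is undecidable for $\itle$, and for the temporal logics over any intermediate logic that does not contain the G\"odel--Dummett logic $\sf LC$ (Theorem~\ref{TheoInt} and Corollary~\ref{CorInt}). A fixed poset with three points is already enough. We then turn each undefinability theorem for tenses into an undecidability theorem: definability in the corresponding fragment, over the models of a given axiom, is undecidable (Theorem~\ref{TheoDef}). Finally, we determine exactly when interpolation can be restored. The temporal logic over an intermediate logic $\Lambda$ has a decidable conservative extension with Craig interpolation if and only if $\Lambda$ is tabular (Theorem~\ref{TheoExt}). Here extensions must be closed under substitution, modus ponens and necessitation, but the new connectives need not have any semantics.

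\section{Syntax and semantics}

Formulas of the language $\lang$ are built from propositional variables and $\bot$ using $\wedge$, $\vee$, $\to$ and the tenses $\nx$, $\Diamond$, $\Box$, $\U$, $\R$. The symbols $\neg$, $\top$, $\leftrightarrow$ are the usual abbreviations. A subscript lists the tenses allowed besides $\nx$. By a \emph{fragment} we mean one of
\[\lang_\Diamond,\quad \lang_\Box,\quad \lang_{\Diamond\Box},\quad \lang_{\U},\quad \lang_{\R},\quad \lang .\]
We regard $\Diamond\varphi\equiv\top\U\varphi$ as part of $\lang_{\U}$ and $\Box\varphi\equiv\bot\R\varphi$ as part of $\lang_{\R}$. Thus every fragment contains $\lang_\Diamond$ or $\lang_\Box$.

\subsection{Dynamic posets}

A \emph{dynamic} (or \emph{expanding}) \emph{poset} is a poset $(W,\peq)$ with a monotone function $S\colon W\to W$. It is \emph{persistent} if every $v\seq S(w)$ equals $S(u)$ for some $u\seq w$. A \emph{model} $\M$ assigns an upset of $W$ to each variable. The connectives $\bot,\wedge,\vee$ are evaluated locally, and
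\begin{itemize}\itemsep0pt
\item $w\models\varphi\to\psi$ iff every $v\seq w$ that satisfies $\varphi$ satisfies $\psi$;
\item $w\models\nx\varphi$ iff $S(w)\models\varphi$;
\item $w\models\Diamond\varphi$ (resp.\ $\Box\varphi$) iff $S^n(w)\models\varphi$ for some (resp.\ all) $n\geq0$;
\item $w\models\varphi\U\psi$ iff for some $n$, $S^n(w)\models\psi$ and $S^i(w)\models\varphi$ for all $i<n$;
\item $w\models\varphi\R\psi$ iff for all $n$, $S^n(w)\models\psi$ or $S^i(w)\models\varphi$ for some $i<n$.
\end{itemize}
Every formula defines an upset, so validity is closed under substitution. Unless a class is specified, \emph{valid} means valid on all dynamic posets. We will use the valid \emph{unfolding laws}
\begin{align*}
\Diamond\varphi&\leftrightarrow\varphi\vee\nx\Diamond\varphi, &
\varphi\U\psi&\leftrightarrow\psi\vee(\varphi\wedge\nx(\varphi\U\psi)),\\
\Box\varphi&\leftrightarrow\varphi\wedge\nx\Box\varphi, &
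\varphi\R\psi&\leftrightarrow\psi\wedge(\varphi\vee\nx(\varphi\R\psi)).
\end{align*}
For a poset $F$, we write $F\times\N$ for the disjoint union of countably many copies of $F$, with $S(u,n)=(u,n+1)$. It is persistent.

\begin{definition}
Let $\lang'$ be a fragment and $\Omega$ a class of dynamic posets or of models. An \emph{$\lang'$-separator} of $\varphi\to\psi$ over $\Omega$ is a formula $\theta\in\lang'$ such that $\varphi\to\theta$ and $\theta\to\psi$ are valid over $\Omega$. It is an \emph{$\lang'$-interpolant} if each of its variables occurs in both $\varphi$ and $\psi$. A formula is \emph{$\lang'$-definable} over $\Omega$ if it is equivalent over $\Omega$ to a formula of $\lang'$.
\end{definition}

\subsection{Intermediate logics}

An \emph{intermediate logic} $\Lambda$ is a propositional logic between the intuitionistic and the classical one. We let $\itle_\Lambda$ (resp.\ $\itlp_\Lambda$) be the set of formulas valid on all dynamic (resp.\ persistent) posets whose underlying poset validates $\Lambda$. When $\Lambda$ is intuitionistic logic we omit the subscript. Classical logic yields $\sf LTL$, and the logic $\sf LC$ of chains yields, in the persistent case, G\"odel temporal logic \cite{ADFM}.

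A logic is \emph{tabular} if it is the logic of a single finite poset. The \emph{fork} $\Fk$ consists of a root $\rho$ below two incomparable points $x,y$. The \emph{rhombus} $\Rh$ is $\Fk$ with a greatest element added. The following facts are standard.

\begin{lemma}\label{LemInterm}
Let $\Lambda$ be an intermediate logic.
\begin{enumerate}\itemsep0pt
\item If $\Lambda$ is tabular, there is a finite bound on the size of its rooted frames. Otherwise it has arbitrarily large finite rooted frames.
\item If $\Lambda$ does not contain $\sf LC$, then $\Fk$ or $\Rh$ validates $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item see \cite[Chapter 12]{CZ}; a non-tabular logic is contained in a pretabular one, and pretabular logics have the finite model property. For the second, take a subdirectly irreducible Heyting algebra for $\Lambda$ which is not a chain. If it has an element $z$ with $z\neq0$ and $\neg z\neq0$, put $u=\neg z$ and $v=\neg\neg z$. Otherwise put $u=z\to z'$ and $v=z'\to z$, where $z,z'$ are incomparable. In both cases $u,v\neq 1$, $u\to v=v$ and $v\to u=u$. Hence $\{0,u\wedge v,u,v,u\vee v,1\}$ is a subalgebra, isomorphic to the algebra of upsets of $\Fk$ in the first case and of $\Rh$ in the second.
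\end{proof}

\subsection{Relativisation}

We need a temporal form of Friedman's translation \cite{Fried}. If $g$ is a variable not occurring in $\chi$, let $\chi^g$ be obtained by replacing $\bot$ by $g$ and each variable $p$ by $p\vee g$. Put $\gamma=\Box(g\leftrightarrow\nx g)$.

\begin{lemma}\label{LemRel}
Suppose that $g\leftrightarrow\nx g$ is true everywhere in $\M$. Then $\chi^g$ is true at each world satisfying $g$. At any other world, $\chi^g$ is true iff $\chi$ is true there in the restriction of $\M$ to the worlds refuting $g$. Consequently, if $\chi$ is valid then so is $\gamma\to\chi^g$.
\end{lemma}

\begin{proof}
The worlds satisfying $g$ form an upset, and both this set and its complement are closed under $S$. The first two claims follow by induction on $\chi$; for implication, note that the worlds satisfying $g$ satisfy the consequent. For the last claim, if $w\models\gamma$, restrict the model to the worlds that lie above some $S^n(w)$. This does not affect truth.
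\end{proof}

\section{Padded computations}\label{SecPad}

In this section we prepare the combinatorial part of our first reduction. It combines a shifted encoding of computations, in the tradition of Hunt \cite{Hunt}, with padding in the manner of Kopczy\'nski \cite{Kop}. In effect it concerns regular colourings of automatic graphs, for which see the undecidability results in \cite{BFM,Col}. We claim no novelty for this part, and give proofs because we need its precise form.

A \emph{program} $P$ has two counters and a finite set $Q$ of states, including three distinct states $\ell_0,\ell_+,\ell_-$. Each state other than $\ell_+,\ell_-$ has one instruction, of one of the following forms:
\begin{itemize}\itemsep0pt
\item increment a given counter and go to $\ell'$;
\item if a given counter is positive, decrement it and go to $\ell'$, and otherwise go to $\ell''$.
\end{itemize}
The program starts in $\ell_0$ with both counters zero. It \emph{accepts} if it reaches $\ell_+$ and \emph{rejects} if it reaches $\ell_-$. As programs simulate Turing machines \cite{Minsky}, acceptance and rejection are \emph{computably inseparable}: no decidable set contains all accepting programs and no rejecting ones.

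We write a configuration $(\ell,i,j)$ as the word $\ell\,1^i2^j$ over $\Sigma=Q\cup\{1,2\}$. The initial configuration is $C_0$, and $\vdash$ is the step relation. Let $R_P$ be the set of all pairs of words
\[(E\,D_n\cdots D_0,\ \ D'_n\cdots D'_0\,C_0),\]
where $n\geq0$, $E$ is a configuration with state $\ell_+$, and $D_i\vdash D'_i$ for all $i\leq n$.

\begin{lemma}\label{LemComp}
\begin{enumerate}\itemsep0pt
\item If $P$ accepts, then $(u,u)\in R_P$ for some word $u$.
\item Suppose that $P$ rejects by the computation $C_0\vdash\dots\vdash C_T$. Let $Z_0$ be the empty word and $Z_{i+1}=C_i\cdots C_0$ for $i\leq T$. Then for each $(u,v)\in R_P$, some $Z_i$ is a suffix of $v$ but not of $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, let $u$ list the configurations of the computation in reverse order. For the second, let $i$ be maximal such that $Z_i$ is a suffix of $u=E\,D_n\cdots D_0$. Each configuration begins with its only letter from $Q$, and $E$ is none of the $C_j$, so $D_j=C_j$ for all $j<i$. Since $C_T$ has no successor, $i\leq T$. Then $v$ ends with $C_i\cdots C_1C_0=Z_{i+1}$, while $u$ does not.
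\end{proof}

Let $\#$ be a new symbol. A \emph{trace} is an $\omega$-word $s$ over $\Sigma\cup\{\#\}$ with finitely many occurrences of letters from $\Sigma$, and $[s]$ is the finite word that these form. From $P$ we compute a finite automaton $\mathcal A_P$ whose transitions $\tau$ are labelled by pairs $(\tau^1,\tau^2)\in(\Sigma\cup\{\#\})^2$. Every state has a loop labelled $(\#,\#)$, and there is a final state whose only outgoing transition is its loop $\tau_*$. A \emph{run} is an infinite path from the initial state that contains $\tau_*$; its labels \emph{spell} a pair of traces. We require that
\begin{enumerate}\itemsep0pt
\item[(A1)] $R_P$ is the set of all $([s],[t])$ such that some run spells $(s,t)$;
\item[(A2)] if a run spells $(s,t)$, the first $\Sigma$-letter of $s$ occurs strictly earlier than that of $t$.
\end{enumerate}
The automaton writes $E$ on the first track, then the pairs $(D_i,D'_i)$, and then $C_0$ on the second track. Finite memory suffices: $D'_i$ differs from $D_i$ only in its state and in at most one inserted or deleted letter, and the outcome of a zero test can be guessed and then checked.

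Take a variable $q_\sigma$ for each $\sigma\in\Sigma$. We view a trace $s$ as a classical $\sf LTL$ model, where $q_\sigma$ is true at time $n$ iff $s_n=\sigma$ and all other variables are false.

\begin{lemma}\label{LemPump}
Suppose that $P$ accepts and let $\theta\in\lang$. Then some run spells a pair $(\#s,\#t)$ such that $s$ and $t$ satisfy the same subformulas of $\theta$.
\end{lemma}

\begin{proof}
Let $\tp(s)$ be the set of subformulas of $\theta$ that $s$ satisfies. By the unfolding laws, for each $\sigma\in\Sigma\cup\{\#\}$ there is a function $f_\sigma$ on a fixed finite set such that $\tp(\sigma s)=f_\sigma(\tp(s))$. Choose $N\geq1$ with $f_\#^N=f_\#^{2N}$. Deleting a factor $\#^{2N}$ that is preceded by $\#^N$ then leaves $\tp$ unchanged.

By Lemma~\ref{LemComp} and (A1) there is a run $\tau_1\cdots\tau_r\tau_*^\omega$ whose two tracks yield the same word $u=u_1\cdots u_k$. Insert $N+1$ loops at its beginning and $2N-1$ loops after each $\tau_j$. The new run spells $(\#s,\#t)$, where
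\[s=\#^N(\tau^1_1\#^{2N-1})\cdots(\tau^1_r\#^{2N-1})\#^\omega\]
and $t$ is formed in the same way from the $\tau_j^2$. Delete the blocks that begin with $\#$. This turns both $s$ and $t$ into $\#^N(u_1\#^{2N-1})\cdots(u_k\#^{2N-1})\#^\omega$, so $\tp(s)=\tp(t)$.
\end{proof}

\section{Existence of interpolants}

We now place two traces on the two prongs of a fork, and mark the prongs at time $0$ by variables $a$ and $b$. Using auxiliary variables, a formula can say that the $a$-trace and the $b$-trace, in this order, are spelled by a run. An interpolant has to notice when the marks are exchanged, which it cannot do if the two traces satisfy the same subformulas.

For $\sigma\in\Sigma\cup\{\#\}$, let $\lit(\sigma)$ be the conjunction of $q_\sigma$ (omitted if $\sigma=\#$) and all $\neg q_{\sigma'}$ with $\sigma'\in\Sigma\setminus\{\sigma\}$. A world $u$ \emph{carries} the trace $s$ if $S^n(u)\models\lit(s_n)$ for all $n$. A world carries at most one trace. If $u$ carries $s$, then so does every $v\seq u$, and $S(u)$ carries $s$ without its first symbol. By induction, a formula in the variables $q_\sigma$ is then true at $u$ iff $s$ satisfies it classically.

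Take a variable $p_\tau$ for each transition of $\mathcal A_P$, and let $\Phi(a,b;\bar p)\in\lang_\Box$ be the conjunction of the following formulas:
\begin{enumerate}\itemsep0pt
\item $\Box\bigvee_\tau p_\tau$, and $\Box\neg(p_\tau\wedge p_{\tau'})$ for $\tau\neq\tau'$;
\item $\bigvee\{p_\tau:\tau\text{ leaves the initial state}\}$ and $\neg\Box\neg p_{\tau_*}$;
\item $\Box\big(p_\tau\to\bigvee\{\nx p_{\tau'}:\tau'\text{ starts where $\tau$ ends}\}\big)$ for each $\tau$;
\item $a\to\Box\bigwedge_\tau(p_\tau\to\lit(\tau^1))$ and $b\to\Box\bigwedge_\tau(p_\tau\to\lit(\tau^2))$.
\end{enumerate}

\begin{lemma}\label{LemPhi}
If $w\models\Phi(a,b;\bar p)$, then some run spells a pair $(s,t)$ such that every $u\seq w$ satisfying $a$ carries $s$ and every $u\seq w$ satisfying $b$ carries $t$.
\end{lemma}

\begin{proof}
By item 1, exactly one variable $p_{\tau_n}$ is true at $S^n(w)$, and it is the only $p_\tau$ true at any world above $S^n(w)$. By items 2 and 3, $\tau_0\tau_1\cdots$ is a run. Item 4 gives the rest.
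\end{proof}

With fresh variables $\bar r$, define
\[\nu=\neg a\vee\neg b,\qquad \varphi_P=\Phi(a,b;\bar p),\qquad \psi_P=\Phi(b,a;\bar r)\to\nu .\]
The shared variables of $\varphi_P$ and $\psi_P$ form the set $X_P=\{a,b\}\cup\{q_\sigma:\sigma\in\Sigma\}$.

\begin{proposition}\label{PropMain}
\begin{enumerate}\itemsep0pt
\item The implication $\varphi_P\to\psi_P$ is valid.
\item If $P$ rejects, this implication has an $\lang_\Diamond$-interpolant and an $\lang_\Box$-interpolant over all dynamic posets.
\item If $P$ accepts, then for each $\theta\in\lang$ with variables in $X_P$ there are models $\M_1,\M_2$ on $\Fk\times\N$ that agree on $\theta$ at $(\rho,0)$, such that
\[\M_1,(\rho,0)\models\Phi(a,b;\bar p),\qquad \M_2,(\rho,0)\models\Phi(b,a;\bar r),\]
and in both models $(\rho,0)$ is the one and only world refuting $\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Suppose that $w$ satisfies $\Phi(a,b;\bar p)$ and $\Phi(b,a;\bar r)$ but not $\nu$. Then above $w$ there are a world satisfying $a$ and a world satisfying $b$. By Lemma~\ref{LemPhi} they carry traces $s$ and $t$ such that both $(s,t)$ and $(t,s)$ are spelled by runs. This contradicts (A2).

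(2) Put $\mu_0=\top$ and $\mu_{j+1}=\Diamond((\bigvee_\sigma q_\sigma)\wedge\nx\mu_j)$. Classically, $\mu_j$ says that at least $j$ letters from $\Sigma$ remain. Hence, for a word $Z=\sigma_{k-1}\cdots\sigma_0$, a trace $s$ satisfies
\[\ends(Z)=\bigwedge_{j<k}\Diamond\big(q_{\sigma_j}\wedge\nx(\mu_j\wedge\neg\mu_{j+1})\big)\]
iff $Z$ is a suffix of $[s]$. With the words $Z_i$ of Lemma~\ref{LemComp}, let
\[\theta=\bigvee_{i\leq T+1}\big((a\to\neg\ends(Z_i))\wedge(b\to\ends(Z_i))\big).\]
By Lemmas~\ref{LemComp} and~\ref{LemPhi}, $\varphi_P\to\theta$ is valid.

Suppose that a world satisfies $\theta$ and $\Phi(b,a;\bar r)$ but not $\nu$. Then some run spells $(s,t)$, where $s$ is carried by a world above it satisfying $b$, and $t$ by a world above it satisfying $a$. By $\theta$, some $Z_i$ is a suffix of $[s]$ but not of $[t]$. By Lemma~\ref{LemComp}, some $Z_j$ is a suffix of $[t]$ but not of $[s]$. This is impossible, since one of $Z_i,Z_j$ is a suffix of the other. So $\theta$ is an $\lang_\Diamond$-interpolant. The formulas $\ends(Z_i)$ were only evaluated at worlds carrying traces, so replacing $\Diamond$ by $\neg\Box\neg$ gives an $\lang_\Box$-interpolant.

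(3) Take the run from Lemma~\ref{LemPump}. In both models, let $p_\tau$ and $r_\tau$ be true at all worlds of time $n$ if $\tau$ is the transition at position $n$, and at none of them otherwise. Let $(x,0)$ carry $\#s$ and $(y,0)$ carry $\#t$, with no $q_\sigma$ true at any $(\rho,n)$. In $\M_1$, $a$ is true only at $(x,0)$ and $b$ only at $(y,0)$. In $\M_2$ these two are exchanged. The claims about $\Phi$ and $\nu$ are immediate.

The two models coincide from time $1$ on. The world $(x,0)$ of $\M_1$ and the world $(y,0)$ of $\M_2$ are maximal and satisfy the same variables, and their successors agree on the subformulas of $\theta$ by Lemma~\ref{LemPump}. By the unfolding laws, they agree on these subformulas too. The same holds for $(y,0)$ in $\M_1$ and $(x,0)$ in $\M_2$. An induction on subformulas now shows that the models agree on $\theta$ at $(\rho,0)$. It uses this matching of the prongs for implication, and the agreement at positive times for the tenses.
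\end{proof}

\begin{theorem}\label{TheoInt}
Let $\Omega$ be a class of dynamic posets containing $\Fk\times\N$ or $\Rh\times\N$, and let $\lang'$ be a fragment. No algorithm decides, given a valid implication of $\lang_\Box$, whether it has an $\lang'$-interpolant over $\Omega$.
\end{theorem}

\begin{proof}
If $\Fk\times\N\in\Omega$, then by Proposition~\ref{PropMain} the implication $\varphi_P\to\psi_P$ has an interpolant when $P$ rejects and none when $P$ accepts. The claim follows by computable inseparability.

If $\Rh\times\N\in\Omega$, use $(\gamma\wedge\varphi_P^g)\to(\gamma\to\psi_P^g)$ instead. By Lemma~\ref{LemRel} it is valid, and if $P$ rejects, an interpolant $\theta$ of $\varphi_P\to\psi_P$ yields the interpolant $\theta^g$. Suppose that $P$ accepts, and let $\theta$ have variables in $X_P\cup\{g\}$. Given a model $\M$ on $\Fk\times\N$, make $g$ false in it, and form a model $\M^+$ on $\Rh\times\N$ by adding top worlds at which all variables are true. All top worlds satisfy the same formulas, regardless of $\M$. Obtain $\theta'$ from $\theta$ by replacing with $\bot$ every implication that fails at the top worlds, and then every remaining $g$. By induction, $\M^+,u\models\theta$ iff $\M,u\models\theta'$, for all $u$ in $\M$. Apply Proposition~\ref{PropMain}(3) to $\theta'$. At $(\rho,0)$, the model $\M_1^+$ satisfies $\gamma\wedge\varphi_P^g$, the model $\M_2^+$ refutes $\gamma\to\psi_P^g$, and the two agree on $\theta$. So $\theta$ is not an interpolant.
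\end{proof}

\begin{corollary}\label{CorInt}
If the intermediate logic $\Lambda$ does not contain $\sf LC$, interpolant existence is undecidable for $\itle_\Lambda$ and for $\itlp_\Lambda$. In $\itle$, no computable function of an implication bounds the length of its shortest interpolant, when there is one.
\end{corollary}

\begin{proof}
The first claim follows from Lemma~\ref{LemInterm}. For the second, $\itle$ is decidable \cite{TOCL}, so a computable bound would allow us to test all candidates.
\end{proof}

Theorem~\ref{TheoInt} applies in particular to the single frame $\Fk\times\N$. As $\Fk$ has five upsets, its logic is a five-valued $\sf LTL$.

\section{Relative definability of tenses}

In this section we restrict the tenses of a defining formula rather than its variables. The idea is that any formula which a fragment cannot define can be used to hide variables from that fragment.

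Fix a fragment $\lang'$ and a formula $\beta\in\lang$ that is not $\lang'$-definable over the class of all models. Let $X$ and $H$ be disjoint finite sets of variables not occurring in $\beta$, and let $g$ and $m_p$, for $p\in H$, be fresh. If $\chi$ has variables in $X\cup H$, let $\chi^*$ be the result of substituting $m_p\to\beta$ for each $p\in H$ in $\chi^g$. By Lemma~\ref{LemRel}, if $\chi$ is valid then so is $\gamma\to\chi^*$.

\begin{lemma}\label{LemHide}
For each $\theta\in\lang'$, in any variables, there is $\theta^\flat\in\lang'$ with variables in $X$ such that the following holds. Every model $\M$ can be enlarged and given a new valuation so that, in the resulting model $\widehat\M$,
\begin{enumerate}\itemsep0pt
\item $g\leftrightarrow\nx g$ is true everywhere, and every $\chi^*$ is true at all new worlds;
\item $\widehat\M,u\models\chi^*$ iff $\M,u\models\chi$, for all $u$ in $\M$ and all $\chi$ with variables in $X\cup H$;
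\item $\widehat\M,u\models\theta$ iff $\M,u\models\theta^\flat$, for all $u$ in $\M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a model $\G$ \emph{plain} if the variables in $X\cup\{g\}$ are true everywhere, and all other variables not occurring in $\beta$ are false everywhere. For $p\in H$, we may add to $\G$ a disjoint copy $\G_p=\{v_p:v\in\G\}$ of its poset. We put $S(v_p)=S(v)\in\G$, and let $v_p$ satisfy $m_p$ and the variables true at $v$.

For each $\chi\in\lang'$ there is $\chi_p\in\lang'$, in the variables of $\beta$, such that $v_p\models\chi$ iff $v\models\chi_p$, for all plain $\G$ and all $v\in\G$. To obtain it, first use the unfolding laws to bring every $\Diamond,\Box,\U,\R$ into the scope of a $\nx$. Then replace by $\top$ the occurrences of $m_p$ outside the scope of $\nx$, and replace all remaining variables not in $\beta$ by their constant values in $\G$. The same reasoning shows that $v_p\models\beta$ iff $v\models\beta$.

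Let $\Gamma$ be the finite set of all $\chi_p$, where $\chi$ is a subformula of $\theta$ and $p\in H$. Let $\beta'$ be the conjunction of those $\xi\in\Gamma$ for which $\beta\to\xi$ is valid. Then $\beta'\in\lang'$ and $\beta\to\beta'$ is valid. As $\beta$ is not $\lang'$-definable, $\beta'\to\beta$ is not valid. By taking a disjoint union, fix a plain model $\G$ that contains
\begin{itemize}\itemsep0pt
\item a world satisfying $\beta'$ but not $\beta$, and
\item for each $\xi\in\Gamma$ such that $\beta\to\xi$ is not valid, a world satisfying $\beta$ but not $\xi$.
\end{itemize}

Let $\widehat\M$ consist of $\M$, $\G$ and all $\G_p$. Extend the order by placing each $u\in\M$ below all of $\G$, and setting
\[u\peq v_p\quad\text{iff}\quad \G,v\models\beta,\ \text{ or else }\ \G,v\models\beta'\text{ and }\M,u\not\models p.\]
This condition is preserved when $u$ decreases or $v$ increases, so we have a partial order. The function $S$ is monotone, since it sends all new worlds into $\G$. On the worlds of $\M$, keep the values of the variables in $X$ and make all others false.

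The variable $g$ is true exactly at the new worlds. For $u\in\M$, we have $\widehat\M,u\models m_p\to\beta$ iff $\M,u\models p$, because $\G$ has a world satisfying $\beta'$ but not $\beta$. Items 1 and 2 now follow from Lemma~\ref{LemRel}.

Call a subformula $\chi$ of $\theta$ \emph{safe} if it is true everywhere in $\G$ and $\beta\to\chi_p$ is valid for all $p\in H$. For any $u\in\M$, we claim that $\chi$ is safe iff it is true at all new worlds above $u$. Indeed, if $\beta\to\chi_p$ is valid then $\chi_p$ is a conjunct of $\beta'$, and $v\models\beta'$ whenever $v_p\seq u$. If it is not valid, then some $v\in\G$ satisfies $\beta$ but not $\chi_p$, and so $v_p\seq u$ refutes $\chi$.

Define $\chi^\flat$ for the subformulas $\chi$ of $\theta$ as follows. Variables in $X$ are unchanged. Other variables, and implications that are not safe, become $\bot$. In all other cases $\flat$ commutes with the main connective. By the claim, and since $S$ maps $\M$ into itself, an induction gives $\widehat\M,u\models\chi$ iff $\M,u\models\chi^\flat$.
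\end{proof}

\begin{theorem}\label{TheoDef}
Let $\lang'$ be a fragment and $\beta\in\lang$ a formula that is not $\lang'$-definable over the class of all models. Let $m,g$ be distinct variables not in $\beta$. The following problems are undecidable.
\begin{enumerate}\itemsep0pt
\item Given a valid implication, does it have an $\lang'$-separator over the class of all models?
\item Given $\alpha$, is the fixed formula $(m\to\beta)\vee g$ $\lang'$-definable over the class of models in which $\alpha$ is true everywhere?
\end{enumerate}
This holds even for inputs obtained from $\lang_\Box$-formulas by substituting $\beta$ for a variable.
\end{theorem}

\begin{proof}
Given a program $P$, we may assume that the variables of $\varphi_P,\psi_P$ differ from $m,g$ and those of $\beta$. Let $X=X_P$, and let $H$ consist of $\bar p$, $\bar r$ and a fresh variable $z$. Take $m_z=m$, so that $z^*=(m\to\beta)\vee g$. For the first problem use the valid implication $(\gamma\wedge\varphi_P^*)\to(\gamma\to\psi_P^*)$. For the second use $\alpha=\gamma\wedge\alpha_0^*$, where
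\[\alpha_0=(\nu\to z)\wedge\Big(\nu\vee\big(\Phi(a,b;\bar p)\wedge z\big)\vee\big(\Phi(b,a;\bar r)\wedge(z\to\nu)\big)\Big).\]

Suppose that $P$ rejects, and let $\theta\in\lang'$ be an interpolant of $\varphi_P\to\psi_P$. Then $\theta^*=\theta^g$ belongs to $\lang'$ and is a separator. Checking each of the three disjuncts shows that $\alpha_0\to(z\leftrightarrow\nu\vee\theta)$ is valid. Hence $(\nu\vee\theta)^g\in\lang'$ defines $z^*$ over the models of $\alpha$.

Suppose that $P$ accepts, and let $\theta\in\lang'$ be arbitrary. Apply Proposition~\ref{PropMain}(3) to $\theta^\flat$. Make $z$ true everywhere in $\M_1$, and everywhere except at $(\rho,0)$ in $\M_2$. Then $\alpha_0$ is true everywhere in both. By Lemma~\ref{LemHide}, $\alpha$ is true everywhere in $\widehat\M_1$ and $\widehat\M_2$, and these models agree on $\theta$ at $(\rho,0)$. At that world the first satisfies $\varphi_P^*$ and $z^*$, while the second refutes $\psi_P^*$ and $z^*$. So $\theta$ is neither a separator nor a definition of $z^*$. We conclude by computable inseparability.
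\end{proof}

\begin{corollary}
For each $\lang'$ among $\lang_\Diamond$, $\lang_\Box$, $\lang_{\Diamond\Box}$, $\lang_{\U}$, $\lang_{\R}$, it is undecidable, given $\alpha,\varphi\in\lang$, whether $\varphi$ is $\lang'$-definable over the models in which $\alpha$ is true everywhere.
\end{corollary}

\begin{proof}
Over the class of all models, $\Box p$ is not $\lang_{\U}$-definable, hence not $\lang_\Diamond$-definable \cite{BBDF}; $\Diamond p$ is neither $\lang_\Box$-definable \cite{BBDF} nor $\lang_{\R}$-definable \cite{TOCL}; and $p\U q$ is not $\lang_{\Diamond\Box}$-definable, already classically \cite{Kamp}.
\end{proof}

\section{Extensions with interpolation}

We now ask whether the missing interpolants can be supplied by new connectives.

\begin{definition}
A \emph{logic} is a set of formulas, in a language obtained from $\lang_\Box$ by adding a computable family of finitary connectives, that is closed under substitution, modus ponens and the necessitation rule $\varphi/\Box\varphi$. It has \emph{Craig interpolation} if, whenever it contains $\varphi\to\psi$, it contains $\varphi\to\theta$ and $\theta\to\psi$ for some $\theta$ whose variables occur in both $\varphi$ and $\psi$. It is a \emph{conservative extension} of a set of $\lang$-formulas if its language includes $\lang$ and its $\lang$-formulas form exactly that set.
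\end{definition}

In the tabular case the classical remedy of adding propositional quantifiers still works.

\begin{proposition}\label{PropTab}
If $\Lambda$ is tabular, then $\itle_\Lambda$ and $\itlp_\Lambda$ have decidable conservative extensions with Craig interpolation.
\end{proposition}

\begin{proof}
Let $\Omega$ be the class of dynamic (resp.\ persistent) posets that are disjoint unions of rooted frames $F_0,F_1,\dots$ for $\Lambda$, with $S(F_n)\subseteq F_{n+1}$. Its logic is $\itle_\Lambda$ (resp.\ $\itlp_\Lambda$). Indeed, if a formula fails at a world $w$ of some model, take $F_n=\{(u,n):u\seq S^n(w)\}$ and $S(u,n)=(S(u),n+1)$. This preserves persistence, and $(u,n)$ satisfies the same formulas as $u$.

Extend $\lang$ by quantifiers $\exists p$ ranging over upsets. Quantified formulas still define upsets. By Lemma~\ref{LemInterm}, all the $F_n$ have at most $K$ points, for some fixed $K$. So a member of $\Omega$ is coded by an $\omega$-word over a finite alphabet, whose $n$th letter lists $F_n$, $F_{n+1}$ and the map between them, and these codes form an $\omega$-regular set. A set of worlds is a $K$-tuple of subsets of $\N$, and $\peq$, $S$ and reachability by $S$ are definable in monadic second-order logic. By B\"uchi's theorem that the monadic second-order theory of $(\N,<)$ is decidable \cite{Buchi}, validity of quantified formulas over $\Omega$ is decidable.

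For each quantified formula $\chi(p_1,\dots,p_n)$, add to $\lang$ an $n$-ary connective, interpreted by evaluating $\chi$ on the truth sets of its arguments. The formulas of this language that are valid over $\Omega$ form a logic, which is a conservative extension. It is decidable, since every formula can be effectively unfolded into a quantified one. If $\varphi\to\psi$ belongs to it and $\bar p$ are the variables of $\varphi$ not in $\psi$, then the connective for $\exists\bar p\,\varphi$, applied to the shared variables, is an interpolant.
\end{proof}

For the converse, one fixed implication will be enough. Define
\begin{align*}
\once(r)&=\Box(r\vee\neg r)\wedge\Box(r\to\nx\Box\neg r),\\
\varphi_0(a,b,c,d;m,m')&=(m\to a)\wedge(b\to m')\wedge\Box(\nx m\to m)\wedge\Box(m'\to\nx m')\\
&\qquad\wedge\Box\big((c\to m)\vee(m'\to d)\big),\\
\psi_0(a,b,c,d;r)&=\once(r)\to\big((\Box(r\to c)\to a)\vee(b\to\Box(r\to d))\big).
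\end{align*}

\begin{lemma}\label{LemZero}
If $w\models\once(r)$ and $S^n(w)\models r$, then $w\models\psi_0$ iff
\begin{equation}\label{EqLink}
w\models(\nx^nc\to a)\vee(b\to\nx^nd).
\end{equation}
Moreover, $\varphi_0\to\psi_0$ is valid.
\end{lemma}

\begin{proof}
Under the hypothesis, $S^j(w)\models\neg r$ for all $j\neq n$. So $\Box(r\to\chi)$ and $\nx^n\chi$ agree at all worlds above $w$, which gives the first claim.

Now let $w\models\varphi_0\wedge\once(r)$. If $r$ is true at no $S^n(w)$, then $w\models\Box(r\to d)$ and we are done. Otherwise it suffices to prove \eqref{EqLink} for every $n$. We know that $w$ satisfies $\nx^nm\to a$ and $b\to\nx^nm'$. The first disjunct of \eqref{EqLink} follows if $S^n(w)\models c\to m$, and the second if $S^n(w)\models m'\to d$.
\end{proof}

Thus an interpolant compares all future values of $c$ and $d$ with the present values of $a$ and $b$. This resembles $\sf LTL$ with two freeze registers, which is undecidable \cite{DLN}. We use it to maintain a successor relation on truth values, and thereby to run a program. There is one difficulty: in an arbitrary logic we can only obtain \eqref{EqLink} by substituting for $r$ a formula that singles out the time $n$. We therefore run the program \emph{backwards} in time from a marker $e$, so that step $s$ takes place at the time singled out by $\nx^se$.

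Given a program $P$, use its states as variables, together with $a,c,d,e,g,o$ and counter variables $k_1,k_2$. In the intended model there are upsets $A_0\subset A_1\subset\cdots$; the variable $a$ has value $A_n$ at time $n$, the number $i$ is stored as $A_{i+1}$, and $o$ stores zero. For a state $\ell\neq\ell_+,\ell_-$, let $k$ be the variable of the counter named in its instruction and $k'$ that of the other counter. For an increment, let $\step_\ell$ be
\[(k'\leftrightarrow\nx k')\wedge\ell'\wedge(c\leftrightarrow\nx k)\wedge(d\leftrightarrow k).\]
For a conditional decrement, let $\step_\ell$ be
\begin{align*}
(k'\leftrightarrow\nx k')\wedge\Big(&\big(\ell'\wedge(d\leftrightarrow\nx k)\wedge(c\leftrightarrow k)\wedge(o\to c)\big)\\
&\vee\big(\ell''\wedge(k\leftrightarrow\nx k)\wedge(k\to o)\big)\Big).
\end{align*}
Let $\eta_P\in\lang_\Box$ be the conjunction of
\begin{enumerate}\itemsep0pt
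\item[(H1)] $\once(e)$, $\neg\Box\neg e$, $\Box(\nx g\to g)$ and $\Box(a\to\nx a)$;
\item[(H2)] $\Box\big((\nx^2a\to\nx a)\to(g\vee\Box\neg e)\big)$;
\item[(H3)] $\nx a\to o$, $\Box(o\leftrightarrow\nx o)$ and $\Box(o\to\nx a)$;
\item[(H4)] $\Box\big(e\to(\ell_0\wedge(k_1\leftrightarrow o)\wedge(k_2\leftrightarrow o))\big)$ and $\Box\neg\ell_+$;
\item[(H5)] $\Box\big((\ell\wedge(k_1\vee k_2))\to a\big)$ for every state $\ell$;
\item[(H6)] $\Box(\nx\ell\to\step_\ell)$ for every state $\ell\neq\ell_+,\ell_-$.
\end{enumerate}
Finally, put $\zeta=g\vee(\nx a\to a)$, and abbreviate two lists of arguments by
\[\pi_1=(a,\nx^2a,c,d),\qquad \pi_2=(\nx a,\nx a,d,c).\]

\begin{lemma}\label{LemAcc}
If $P$ accepts in $T$ steps, the following formula is valid:
\[\Big(\eta_P\wedge\bigwedge_{s\leq T}\big(\Box\psi_0(\pi_1;\nx^se)\wedge\Box\psi_0(\pi_2;\nx^se)\big)\Big)\to\zeta .\]
\end{lemma}

\begin{proof}
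Suppose that $w$ satisfies the antecedent but not $\zeta$, and put $w_n=S^n(w)$. By (H1), $g$ fails at every $w_n$, there is exactly one $h$ with $w_h\models e$, and $w_n\models\neg e$ for $n\neq h$.

As $\zeta$ fails, there is $x_0^0\seq w_0$ satisfying $\nx a$ but not $a$. By (H2), for each $j\leq h$ there is $x_{j+1}^j\seq w_j$ satisfying $\nx^2a$ but not $\nx a$. Put $x_j^{n+1}=S(x_j^n)$. This defines $x_j^n\seq w_n$ whenever $n\leq h$ and $j\leq n+1$, and $x_j^j$ satisfies $\nx a$ but not $a$. We note three facts.
\begin{enumerate}\itemsep0pt
\item[(i)] $x_j^n\models o$ iff $j=0$.
\item[(ii)] If $w_n$ satisfies some state and $x_j^n\models k_1\vee k_2$, then $j<n$.
\item[(iii)] If $j\leq n$ and $h-T\leq n\leq h$, then $x_j^n\models c$ iff $x_{j+1}^n\models d$.
\end{enumerate}
Fact (i) follows from (H3). Fact (ii) follows from (H5), since $x_n^n$ refutes $a$, and so does $x_{n+1}^n$ by (H1). For (iii), let $s=h-n$. Then $w_j\models\once(\nx^se)$ and $w_n\models\nx^se$, so by Lemma~\ref{LemZero} the world $w_j$ satisfies both
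\begin{gather*}
(\nx^{n-j}c\to a)\vee(\nx^2a\to\nx^{n-j}d),\\
(\nx^{n-j}d\to\nx a)\vee(\nx a\to\nx^{n-j}c).
\end{gather*}
If $x_j^n\models c$, then $x_j^j$ refutes the left disjunct of the first formula, and the right disjunct applied to $x_{j+1}^j$ gives $x_{j+1}^n\models d$. If $x_{j+1}^n\models d$, then $x_{j+1}^j$ refutes the left disjunct of the second formula, and the right disjunct applied to $x_j^j$ gives $x_j^n\models c$.

Say that a counter variable $k$ \emph{stores $i$ at time $n$} if $i\leq n$, $x_i^n\models k$ and $x_{i+1}^n\not\models k$. We prove by induction on $s\leq T$ that $n=h-s$ is non-negative, that $w_n$ satisfies the state of $P$ after $s$ steps, and that $k_1,k_2$ store the corresponding counter values at time $n$. For $s=0$ this follows from (H4) and (i).

Assume it for some $s<T$, with state $\ell$. By (ii) both stored values are less than $n$. So $n\geq1$, and $w_{n-1}\models\step_\ell$ by (H6). Write $x_j$ for $x_j^{n-1}$. If $k$ stores $i$ at time $n$, then $x_i,x_{i+1}$ are defined, $x_i\models\nx k$ and $x_{i+1}\not\models\nx k$. In particular, a counter variable that is equivalent to its own next value at $w_{n-1}$ stores the same number at time $n-1$. This takes care of $k'$. Let $i$ be the value of the counter $k$ named in the instruction.\smallskip

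\noindent{\sc Case of an increment.} Here $w_{n-1}\models\ell'$, $x_i\models c$ and $x_{i+1}\not\models c$. By (iii), $x_{i+1}$ satisfies $d$ and hence $k$. By (ii), $i+1<n-1$, so (iii) applies again and gives $x_{i+2}\not\models k$. Thus $k$ stores $i+1$.\smallskip

\noindent{\sc Case of a decrement with $i>0$.} The second disjunct of $\step_\ell$ would give $x_i\models o$, contrary to (i). So the first holds, whence $w_{n-1}\models\ell'$, $x_i\models d$ and $x_{i+1}\not\models d$. By (iii), $x_{i-1}\models c$ and $x_i\not\models c$. Thus $k$ stores $i-1$.\smallskip

\noindent{\sc Case of a decrement with $i=0$.} The first disjunct would give $x_0\models c$ by (i), hence $x_1\models d$ by (iii), and so $x_1\models\nx k$, which is false. So the second holds, $w_{n-1}\models\ell''$, and $k$ stores $0$.\smallskip

For $s=T$ we obtain $w_{h-T}\models\ell_+$, contradicting (H4).
\end{proof}

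\begin{lemma}\label{LemRej}
Suppose that $P$ rejects in $T$ steps, and let $F$ be a rooted poset with $N+1$ points, where $2T+2\leq N<\omega$. For fresh variables $v_0,\dots,v_{N+1}$, put
\[\delta=\Box\bigvee_{i,j\leq N+1}\varphi_0(\pi_1;v_i,v_j)\ \wedge\ \Box\bigvee_{i,j\leq N+1}\varphi_0(\pi_2;v_i,v_j).\]
Then $(\eta_P\wedge\delta)\to\zeta$ is not valid on $F\times\N$.
\end{lemma}

\begin{proof}
Enumerate $F$ as $u_0,\dots,u_N$ so that each $A_j=\{u_i:i<j\}$ is an upset. Then $u_N$ is the root, and $A_j=F$ for $j>N$. Let $h=2T+1$. We give the value of each variable at time $n$ as an upset of $F$.
\begin{itemize}\itemsep0pt
\item Put $a=A_n$, $o=A_1$, $g=A_N$ and $v_j=A_j$. Put $e=F$ if $n=h$, and $e=\varnothing$ otherwise.
\item If $n=h-s$ with $0\leq s\leq T$, the state of $P$ after $s$ steps gets the value $F$, and a counter that then holds $i$ gets the value $A_{i+1}$. In all other cases, state and counter variables get $\varnothing$.
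\item Put $c=A_j$ and $d=A_{j+1}$. Here $j=i+1$ if $n=h-s$ with $1\leq s\leq T$ and step $s$ changes a counter from $i$ to $i+1$ or from $i+1$ to $i$; otherwise $j=0$.
\end{itemize}
At $(u_N,0)$ the formula $\zeta$ fails, and (H1), (H3), (H4), (H6) hold by construction. Condition (H5) holds because a counter value $i$ after $s$ steps satisfies $i+1\leq T+1\leq h-s$. For (H2), the consequent is true except at the worlds $(u_N,n)$ with $n\leq h$. There the antecedent is false, since $u_{n+1}\in A_{n+2}\setminus A_{n+1}$.

It remains to check $\delta$. At time $t$, choose the $v$-variables with values $A_t,A_{t+2}$ for $\pi_1$, and with values $A_{t+1},A_{t+1}$ for $\pi_2$. Only the last conjunct of $\varphi_0$ is not immediate. For $\pi_1$ it asks that $A_j\subseteq A_t$ or $A_{t+2}\subseteq A_{j+1}$. For $\pi_2$ it asks that $A_{j+1}\subseteq A_{t+1}$ or $A_{t+1}\subseteq A_j$. In both cases the first inclusion holds if $j\leq t$ and the second if $j>t$.
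\end{proof}

\begin{proposition}\label{PropUndec}
Let $\mathsf L$ be a logic containing all valid $\lang_\Box$-formulas. Suppose that there are arbitrarily large finite rooted posets $F$ such that every $\lang_\Box$-formula in $\mathsf L$ is valid on $F\times\N$. If $\varphi_0\to\psi_0$ has an interpolant in $\mathsf L$, then $\mathsf L$ is undecidable.
\end{proposition}

\begin{proof}
Let $\theta(a,b,c,d)$ be the interpolant. From a program $P$ we can compute
\[\chi_P=\big(\eta_P\wedge\Box\theta(\pi_1)\wedge\Box\theta(\pi_2)\big)\to\zeta .\]
Intuitionistic propositional reasoning is available in $\mathsf L$. So is the rule that infers $\Box\varphi\to\Box\psi$ from $\varphi\to\psi$, by necessitation and the validity of $\Box(p\to q)\to(\Box p\to\Box q)$.

Suppose that $P$ accepts. By substitution in $\theta\to\psi_0$, the logic $\mathsf L$ contains $\Box\theta(\pi_i)\to\Box\psi_0(\pi_i;\nx^se)$ for $i=1,2$ and all $s$. Hence $\chi_P\in\mathsf L$ by Lemma~\ref{LemAcc}.

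Suppose that $P$ rejects. Choose a large enough $F$, and take $\delta$ from Lemma~\ref{LemRej}. By substitution in $\varphi_0\to\theta$, the logic $\mathsf L$ contains $\delta\to(\Box\theta(\pi_1)\wedge\Box\theta(\pi_2))$. If it contained $\chi_P$, it would contain the $\lang_\Box$-formula $(\eta_P\wedge\delta)\to\zeta$, which is not valid on $F\times\N$. So $\chi_P\notin\mathsf L$, and we conclude by computable inseparability.
\end{proof}

\begin{theorem}\label{TheoExt}
For every intermediate logic $\Lambda$, the following are equivalent:
\begin{enumerate}\itemsep0pt
\item $\Lambda$ is tabular;
\item $\itle_\Lambda$ has a decidable conservative extension with Craig interpolation;
\item $\itlp_\Lambda$ has a decidable conservative extension with Craig interpolation.
\end{enumerate}
\end{theorem}

\begin{proof}
The first item implies the others by Proposition~\ref{PropTab}. If $\Lambda$ is not tabular, it has arbitrarily large finite rooted frames $F$ by Lemma~\ref{LemInterm}, and both temporal logics are valid on each $F\times\N$. A conservative extension contains $\varphi_0\to\psi_0$ by Lemma~\ref{LemZero}. If it has Craig interpolation, it is therefore undecidable by Proposition~\ref{PropUndec}.
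\end{proof}

In particular $\itle$ and G\"odel temporal logic, which are both decidable \cite{TOCL,ADFM}, have no decidable conservative extension with Craig interpolation.

\section{Conclusions}

We have shown that the definability results of \cite{BBDF} cannot be extended to an algorithm covering all classes of models given by an axiom. For $\itle$, it is also undecidable whether an interpolant exists, and every conservative extension that supplies the missing interpolants is undecidable.

Theorem~\ref{TheoExt} covers every intermediate logic. Theorem~\ref{TheoInt} needs two incomparable worlds with a common lower bound, so it says nothing about the extensions of $\sf LC$, such as the logic of here-and-there.

\begin{question}
Is interpolant existence decidable for G\"odel temporal logic?
\end{question}

Theorem~\ref{TheoDef} concerns separation, and definability relative to an axiom. It does not settle definability over the class of all models.

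\begin{question}
Is it decidable whether a formula of $\lang$ is $\lang_{\Diamond\Box}$-definable over the class of all dynamic posets?
\end{question}

Finally, the inputs of all our reductions use $\Box$.

\begin{question}
Is interpolant existence decidable for implications in the $\lang_\Diamond$-fragment of $\itle$?
\end{question}

\begin{thebibliography}{99}\itemsep0pt

\bibitem{ADFM} J.~P. Aguilera, M.~Di\'eguez, D.~Fern\'andez-Duque and B.~McLean. Time and G\"odel: fuzzy temporal reasoning in PSPACE. In \emph{WoLLIC}, 2022.

\bibitem{BBDF} P.~Balbiani, J.~Boudou, M.~Di\'eguez and D.~Fern\'andez-Duque. Bisimulations for intuitionistic temporal logics. arXiv preprint, 2018.

\bibitem{TOCL} P.~Balbiani, J.~Boudou, M.~Di\'eguez and D.~Fern\'andez-Duque. Intuitionistic linear temporal logics. \emph{ACM Transactions on Computational Logic} 21, 2020. arXiv:1912.12893.

\bibitem{BFM} P.~Barcel\'o, D.~Figueira and R.~Morvan. Separating automatic relations. In \emph{MFCS}, 2023. arXiv:2305.08727.

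\bibitem{BDF} J.~Boudou, M.~Di\'eguez and D.~Fern\'andez-Duque. A decidable intuitionistic temporal logic. In \emph{CSL}, 2017.

\bibitem{Buchi} J.~R. B\"uchi. On a decision method in restricted second order arithmetic. In \emph{Logic, Methodology and Philosophy of Science}. Stanford University Press, 1962.

\bibitem{tC} B.~ten Cate. Interpolation for extended modal languages. \emph{Journal of Symbolic Logic} 70, 2005.

\bibitem{tCC} B.~ten Cate and J.~Comer. Interpolation in first-order logic. arXiv:2510.03822, 2025.

\bibitem{CZ} A.~Chagrov and M.~Zakharyaschev. \emph{Modal Logic}. Oxford University Press, 1997.

\bibitem{DLN} S.~Demri, R.~Lazi\'c and D.~Nowak. On the freeze quantifier in Constraint LTL: decidability and complexity. \emph{Information and Computation} 205, 2007.

\bibitem{Fried} H.~Friedman. Classically and intuitionistically provably recursive functions. In \emph{Higher Set Theory}. Springer, 1978.

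\bibitem{GtC} A.~Gheerbrant and B.~ten Cate. Craig interpolation for linear temporal languages. In \emph{CSL}, 2009.

\bibitem{Hunt} H.~B. Hunt III. On the decidability of grammar problems. \emph{Journal of the ACM} 29, 1982.

\bibitem{Kamp} H.~Kamp. \emph{Tense Logic and the Theory of Linear Order}. PhD thesis, UCLA, 1968.

\bibitem{Kop} E.~Kopczy\'nski. Invisible pushdown languages. In \emph{LICS}, 2016.

\bibitem{KWZ} A.~Kurucz, F.~Wolter and M.~Zakharyaschev. From interpolating formulas to separating languages and back again. arXiv:2508.12805, 2025.

\bibitem{Maks} L.~Maksimova. Temporal logics with ``the next'' operator do not have interpolation or the Beth property. \emph{Siberian Mathematical Journal} 32, 1991.

\bibitem{Minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Pitts} A.~M. Pitts. On an interpretation of second order quantification in first order intuitionistic propositional logic. \emph{Journal of Symbolic Logic} 57, 1992.

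\bibitem{PZ} T.~Place and M.~Zeitoun. Separating regular languages with first-order logic. \emph{Logical Methods in Computer Science} 12, 2016.

\bibitem{Col} \emph{Undecidability of colorability for automatic graphs and its consequences for separability problems}. arXiv:2612.50703.

\bibitem{WZ} F.~Wolter and M.~Zakharyaschev. Interpolant existence is undecidable for two-variable first-order logic with two equivalence relations. In \emph{Description Logics}, 2024.

\end{thebibliography}

\end{document}
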